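\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tril}{tril}

\title{A Short Proof of Convergence for\\ Square-Root Natural-Gradient Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural-gradient descent on the Cholesky factor is a convenient way to fit a Gaussian to a posterior. Kumar, M\"ollenhoff, Khan and Lucchi (2025) stated an exponential rate for it when the loss is smooth and strongly convex. We give a short, self-contained proof of their theorem, with their constant. In coordinates attached to the current factor, one expansion of the objective bounds both the decrease in a step and the gap to the optimum. The proof uses only Taylor's theorem, Gaussian integration by parts, and an elementary bound on $x-\log(1+x)$. It avoids two invalid steps in the original argument, sharpens the contraction factor, and also covers the continuous-time flow.
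\end{abstract}

\section{Introduction}

Variational inference (VI) replaces a posterior by the closest member of a tractable family. The resulting optimization problem is often solved by natural-gradient descent (NGD) \citep{amari,khanrue}. For Gaussians, \citet{tan} derived a closed-form NGD update for the Cholesky factor of the covariance. \citet{kumar} call this update square-root variational Newton (SR-VN). Their main result, Theorem~2, is an explicit exponential rate for SR-VN, and their Theorem~1 is its counterpart for the natural-gradient (NG) flow. Later analyses, such as that of \citet{laichen}, concern different updates. We know of no other proof for SR-VN.

The argument of \citet{kumar} works in Euclidean coordinates. It computes the gradient by a chain rule through the expectation parameters and imports convexity and smoothness theorems of \citet{domke}. It then treats the mean and the factor separately, the latter by a chain of Frobenius-norm estimates. For the flow, it also bounds the spectrum of the inverse Fisher matrix, written with Kronecker products and elimination and commutation matrices.

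Two steps in their proof of Theorem~2 (their Appendix~C.4) do not hold as written. First, the whole objective is taken to inherit the smoothness constant of the loss. This is true of the expected loss, but the gradient of the entropy is not Lipschitz. Second, a Cauchy--Schwarz upper bound is substituted into the first-order term for the factor, which has a negative sign and needs a lower bound. A repair has no slack to use, because the stated rate is attained (Section~\ref{sec:examples}).

The theorem is nevertheless true, and it has a short proof. We write any other factor as $C(I+X)$, where $C$ is the current one. Since $X$ is triangular, the entropy changes by a sum of scalar logarithms, which we can keep exactly. This gives the following.
\begin{itemize}
\item One two-sided expansion of the objective (Lemma~\ref{lem:expansion}) replaces the gradient calculations, the imported theorems, the Fisher matrix and the norm estimates.
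\item Its lower side is a Polyak--\L{}ojasiewicz (PL) inequality (Lemma~\ref{lem:pl}), and its upper side is a descent inequality (Lemma~\ref{lem:descent}). Each follows in a few lines from the same scalar bound.
\item Together they prove the main theorem of \citet{kumar} with its original constant (Theorem~\ref{thm:main}). The PL inequality also proves their flow theorem (Theorem~\ref{thm:flow}).
\end{itemize}
Complete proofs are in Appendix~\ref{app:proofs}. They use no result of \citet{kumar}.

\section{Variational Inference}

Let $\bar\ell:\R^d\to\R$ be the sum of the negative log-likelihood and the negative log-prior. Let $\Omega$ be the set of pairs $\tau=(m,C)$ with $m\in\R^d$ and $C$ lower triangular with positive diagonal. Such a pair describes the Gaussian $q_\tau=\cN(m,V)$ with $V=CC^\top$. Up to an additive constant, both the negative evidence lower bound and the KL divergence from $q_\tau$ to the posterior equal
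\begin{equation}\label{eq:objective}
\cL(\tau)=\E\,\bar\ell(m+Cz)-\sum_{i=1}^d\log C_{ii},\qquad z\sim\cN(0,I).
\end{equation}
We write $\cL_*=\inf_\Omega\cL$ and
\[
g=\E\,\nabla\bar\ell(m+Cz),\qquad H=\E\,\nabla^2\bar\ell(m+Cz).
\]
Throughout, $\bar\ell$ is twice differentiable and these three expectations exist on $\Omega$. Their existence is automatic under Assumptions~\ref{as:convex} and~\ref{as:smooth} below. For vectors, matrices and pairs of them, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the entrywise Euclidean inner product and norm.

\section{Background on NGD for VI}

\subsection{SR-VN and the Natural Gradient Flow}

Let $\tril[B]$ be the lower-triangular part of $B$ with its diagonal halved, and put
\[
A=\tril[C^\top HC-I].
\]
A subscript $t$ denotes evaluation at $\tau_t$. SR-VN with step size $\rho>0$ and the NG flow are
\begin{align}
\textbf{SR-VN:}\quad& m_{t+1}=m_t-\rho\,C_tC_t^\top g_t, & C_{t+1}&=C_t-\rho\,C_tA_t,\label{eq:srvn}\\
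\textbf{NG flow:}\quad& \dot m_t=-C_tC_t^\top g_t, & \dot C_t&=-C_tA_t.\label{eq:flow}
\end{align}
\citet{kumar} also allow a temperature $\gamma>0$, which multiplies the sum in \eqref{eq:objective} and the identity matrix in $A$. Replacing $(\bar\ell,\rho)$ by $(\bar\ell/\gamma,\gamma\rho)$ reduces this to $\gamma=1$. It changes neither the iterates nor the contraction factors in Theorem~\ref{thm:main}.

\subsection{Local Coordinates}

Fix $\tau=(m,C)\in\Omega$. Lower-triangular matrices with positive diagonal form a group, so the points of $\Omega$ are exactly
\begin{equation}\label{eq:local}
\tau'=\bigl(m+Cu,\;C(I+X)\bigr),\qquad u\in\R^d,\quad X\text{ lower triangular},\quad X_{ii}>-1.
\end{equation}
We call $y=(u,X)$ the local coordinates of $\tau'$. Coordinates of this kind come from \citet{glasmachers} and \citet{lin}. In them, the SR-VN step from $\tau$ is
\[
y=-\rho\nu,\qquad\text{where}\quad \nu=(C^\top g,\,A).
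\]
We measure progress by
\[
G(\tau)=\|\nu\|^2+\sum_i A_{ii}^2 .
\]
This is the squared Fisher norm of the natural gradient, although the proofs do not need that fact.

\section{Assumptions}

\begin{assumption}[Initialization]\label{as:init}
$\tau_0\in\Omega$.
\end{assumption}

\begin{assumption}[Strong Convexity]\label{as:convex}
$\nabla^2\bar\ell\succeq\delta I$ on $\R^d$, where $\delta>0$.
\end{assumption}

\begin{assumption}[Lipschitz Gradient]\label{as:smooth}
$\nabla^2\bar\ell\preceq MI$ on $\R^d$.
\end{assumption}

\begin{assumption}[Bounded Iterates]\label{as:bounded}
$\lambda_{\min}I\preceq V_t\preceq\lambda_{\max}I$ for all $t\ge0$, where $0<\lambda_{\min}\le\lambda_{\max}$.
\end{assumption}

These follow from the four assumptions of \citet{kumar}. They take $C_0$ to be a positive multiple of $I$, and they assume $V_t\succeq\lambda_{\min}I$ together with
\begin{equation}\label{eq:xi}
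0<\xi_l\le\|C_t\|\le\xi_u\qquad\text{for all }t\ge0.
\end{equation}
This gives Assumption~\ref{as:bounded} with $\lambda_{\max}=\xi_u^2$. They also deduce convexity and smoothness inequalities for $\cL$ from the Hessian bounds. We assume only the Hessian bounds.

\section{Analysis}

Put
\[
\mu=\delta\lambda_{\min},\qquad K=M\lambda_{\max},\qquad h(x)=x-\log(1+x)\quad(x>-1).
\]
In the three lemmas, Assumptions~\ref{as:convex} and~\ref{as:smooth} hold and $\tau\in\Omega$ is any point with $\lambda_{\min}I\preceq V\preceq\lambda_{\max}I$. Assumption~\ref{as:smooth} and $\lambda_{\max}$ are used only for the inequalities that involve $K$.

\subsection{Flow Convergence with Riemannian PL}

Both theorems rest on the following expansion.

\begin{lemma}[Local Expansion]\label{lem:expansion}
We have $\mu\le1+2A_{ii}\le K$ for every $i$. If $\tau'\in\Omega$ has local coordinates $y=(u,X)$, then
\begin{equation}\label{eq:expansion}
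\cL(\tau')-\cL(\tau)=\langle\nu,y\rangle+R(y)+\sum_i\bigl(A_{ii}X_{ii}+h(X_{ii})\bigr),
\end{equation}
where $\frac\mu2\|y\|^2\le R(y)\le\frac K2\|y\|^2$.
\end{lemma}

Bounding \eqref{eq:expansion} from below, uniformly in $y$, controls the gap to the optimum.

\begin{lemma}[Riemannian PL Inequality]\label{lem:pl}
If $\mu\le1$, then $G(\tau)\ge2\mu\,(\cL(\tau)-\cL_*)$.
\end{lemma}

The condition $\mu\le1$ holds automatically along a trajectory, because otherwise the diagonal of $C_t$ would shrink to zero.

\begin{theorem}\label{thm:flow}
Let Assumption~\ref{as:convex} hold, and let $\tau_t\in\Omega$ solve \eqref{eq:flow} with $V_t\succeq\lambda_{\min}I$ for all $t\ge0$. Then
\[
\cL(\tau_t)-\cL_*\le e^{-2\mu t}\,\bigl(\cL(\tau_0)-\cL_*\bigr).
\]
\end{theorem}

This implies Theorem~1 of \citet{kumar}, which has $\delta\min\{\lambda_{\min},\lambda_{\min}^2/2\}$ in place of $\mu$.

\begin{remark}
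\citet{kumar} measure the gap from a point $\tau_*$ at which $g=0$ and $H=V^{-1}$. At such a point $\nu=0$, so every term on the right of \eqref{eq:expansion} is nonnegative. Hence $\cL(\tau_*)=\cL_*$, and their gap is the same as ours.
\end{remark}

\subsection{Convergence of SR-VN}

Bounding \eqref{eq:expansion} from above at $y=-\rho\nu$ controls one step.

\begin{lemma}[Descent]\label{lem:descent}
If $K\ge1$ and $0<\rho\le2/K$, then the SR-VN step from $\tau$ leads to a point $\tau^+\in\Omega$, and
\[
\cL(\tau^+)\le\cL(\tau)-\rho\Bigl(1-\frac{\rho K}{2}\Bigr)G(\tau).
\]
\end{lemma}

The condition $K\ge1$ is also automatic, because otherwise the diagonal of $C_t$ would grow without bound. Combining Lemmas~\ref{lem:pl} and~\ref{lem:descent} gives the main result.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumptions~\ref{as:init}--\ref{as:bounded} hold for the iterates \eqref{eq:srvn}, and write $\Delta_t=\cL(\tau_t)-\cL_*$.
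\begin{enumerate}
\item[(a)] If $0<\rho\le2/K$, then the iterates stay in $\Omega$ and, for every $t\ge0$,
\begin{equation}\label{eq:contraction}
\Delta_{t+1}\le\bigl(1-\mu\rho\,(2-\rho K)\bigr)\,\Delta_t .
\end{equation}
\item[(b)] Suppose that \eqref{eq:xi} holds and that $\rho>0$ satisfies
\[
\eta:=\min\left\{\lambda_{\min}\rho-\frac{M\rho^2\xi_u^4}{2},\;\;\sqrt{\frac52}\,\rho\,\xi_l^2-\frac{5\rho^2\xi_u^4M}{4}\right\}>0 .
\]
Then, for every $t\ge0$,
\begin{equation}\label{eq:kumar}
\Delta_{t+1}\le(1-2\eta\delta)^{t+1}\,\Delta_0 .
\end{equation}
\end{enumerate}
\end{theorem}

Part~(b) is Theorem~2 of \citet{kumar}, whose requirement $0<1-2\eta\delta<1$ includes $\eta>0$. Appendix~\ref{app:steps} checks that their explicit step sizes are covered. It also shows that Assumption~\ref{as:bounded} always holds for small enough $\rho$.

\section{Examples}\label{sec:examples}

Take $d=1$ and $\bar\ell(\theta)=\theta^2/2$. Then $\delta=M=1$ and $\cL=(m^2+C^2)/2-\log C$.

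\paragraph{The rate is attained.} If $C_0=1$, then $C_t=1$ and $m_{t+1}=(1-\rho)m_t$, so $\Delta_{t+1}=(1-\rho)^2\Delta_t$. Take $\lambda_{\min}=\lambda_{\max}=\xi_l=\xi_u=1$. Then \eqref{eq:contraction} is an equality, and so is \eqref{eq:kumar} for $\rho\le3/4$. For $\rho>2$ and $m_0\ne0$, the mean diverges.

\paragraph{Euclidean estimates lose the constant.} Here $\partial_C^2\cL=1+C^{-2}>M$, so $\cL$ is not $M$-smooth on any open set. Also, $G=\frac12V\|\nabla\cL\|^2$ when $m=0$. Comparing $G$ with the Euclidean gradient and then using $\|\nabla\cL\|^2\ge2\delta(\cL-\cL_*)$ therefore gives only half the constant of Lemma~\ref{lem:pl}. In our proof the curvature of the entropy supplies the other half.

\section{Related Works}

\paragraph{Convergence Analysis.} The closest work is \citet{kumar}, to whom the statement of Theorem~\ref{thm:main}(b) is due. The flow was studied earlier by \citet{chen}, and \citet{liero} prove exponential convergence through PL-type inequalities, including ones on sublevel sets. \citet{laichen} obtain affine-invariant rates, with explicit covariance bounds, for the flow and for two other discretizations: a matrix-exponential retraction and a Bregman step. Their flow rate also comes from gradient domination and has the same form as ours, so we claim no novelty for the statements of Lemma~\ref{lem:pl} and Theorem~\ref{thm:flow}. Stochastic NGD is analyzed by \citet{wu} for conjugate models, and by \citet{sun} and \citet{guilmeau} with projections.

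\paragraph{Parameterization Choices.} \citet{glasmachers} and \citet{lin} used local coordinates to derive natural-gradient updates without inverting a Fisher matrix. We use them to analyze one. That the expected loss inherits curvature bounds in the mean and the factor is due to \citet{challis}, \citet{titsias} and \citet{domke}. Our bound on $R$ is their observation in local coordinates. Keeping the entropy exact is the idea behind proximal methods for VI \citep{domke,park}.

\paragraph{Proof Techniques.} Combining descent with gradient domination goes back to \citet{polyak}, and it is also the plan of \citet{kumar}. Inequality \eqref{eq:young} below is the Fenchel--Young inequality for $h$, familiar from the theory of self-concordant functions \citep[Section~4.1]{nesterov}. What we add is the expansion \eqref{eq:expansion}, and the observation that one bound on $h$ settles both sides of it with no loss in the constants.

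\section{Discussion and Conclusion}

The exponential rate for SR-VN follows from one expansion of the objective, bounded from below at an arbitrary point and from above at the next iterate. The entropy needs no smoothness assumption, because a step multiplies each diagonal entry of the factor by at least $1/K$.

The proof uses the triangular factor and the exact expectations of the theorem as stated. We have not treated other square roots or biased oracles, which \citet{kumar} discuss separately. Since Lemma~\ref{lem:expansion} holds for every displacement within $\Omega$, it may also be useful for inexact steps.

\appendix

\section{Analysis Proofs}\label{app:proofs}

The formula $h(x)=\int_0^1\frac{sx^2}{1+sx}\,ds$ gives
\begin{equation}\label{eq:h}
0\le h(x)\le\frac{x^2}{2c}\qquad\text{whenever }0<c\le\min\{1,\,1+x\}.
\end{equation}
Since $(1+a)(1+x)=1+(a+x+ax)$, we also have
\begin{equation}\label{eq:young}
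h(a)+ax+h(x)=h(a+x+ax)\ge0\qquad\text{for }a,x>-1.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:expansion}}

\begin{proof}
Let $f(z)=\bar\ell(m+Cz)$. The matrices $C^\top C$ and $V$ have the same eigenvalues, so $\mu I\preceq\nabla^2f\preceq KI$. The same bounds hold for $W:=\E\,\nabla^2f(z)=C^\top HC$. By the definition of $A$, we have $W_{ij}=A_{ij}$ for $i>j$ and $W_{ii}=1+2A_{ii}$. This proves the first claim.

By \eqref{eq:objective} and \eqref{eq:local},
\[
\cL(\tau')-\cL(\tau)=\E\bigl[f(z+u+Xz)-f(z)\bigr]-\sum_i\log(1+X_{ii}).
\]
By Taylor's theorem, the expectation equals $\E\langle\nabla f(z),u+Xz\rangle+R(y)$, where $R(y)$ lies between $\mu/2$ and $K/2$ times $\E\|u+Xz\|^2=\|y\|^2$. Gaussian integration by parts \citep{stein} gives $\E[\nabla f(z)z^\top]=\E\,\nabla^2f(z)=W$. As $X$ is lower triangular,
\[
\E\langle\nabla f(z),u+Xz\rangle=\langle C^\top g,u\rangle+\langle W,X\rangle=\langle\nu,y\rangle+\sum_i(1+A_{ii})X_{ii}.
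\]
Adding the terms gives \eqref{eq:expansion}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pl}}

\begin{proof}
Since $\mu\le1$, Lemma~\ref{lem:expansion} gives $1+A_{ii}\ge(1+\mu)/2\ge\mu$. Completing a square, and using \eqref{eq:young} followed by \eqref{eq:h} with $c=\mu$, we get
\[
\langle\nu,y\rangle+\frac\mu2\|y\|^2\ge-\frac{\|\nu\|^2}{2\mu},
\qquad
A_{ii}X_{ii}+h(X_{ii})\ge-h(A_{ii})\ge-\frac{A_{ii}^2}{2\mu}.
\]
So \eqref{eq:expansion} gives $\cL(\tau')-\cL(\tau)\ge-G(\tau)/(2\mu)$. Take the infimum over $\tau'\in\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}

\begin{proof}
The entry $c_t=(C_t)_{11}>0$ satisfies $c_t^2=(V_t)_{11}\ge\lambda_{\min}$. By Lemma~\ref{lem:expansion}, it also satisfies $\dot c_t=-(A_t)_{11}c_t\le-\frac{\mu-1}{2}c_t$. If $\mu>1$, then $c_t\to0$, a contradiction. Hence $\mu\le1$.

The objective is smooth on $\Omega$, because the expected loss is the integral of $\bar\ell$ against a Gaussian density. Since $\bar\ell$ is convex, monotone convergence gives $R(sy)/s\to0$ as $s\downarrow0$. The differential of $\cL$ in local coordinates is therefore the linear part of \eqref{eq:expansion}, namely $y\mapsto\langle\nu,y\rangle+\sum_iA_{ii}X_{ii}$. The flow has local velocity $-\nu$, so Lemma~\ref{lem:pl} gives
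\[
\frac{d}{dt}\cL(\tau_t)=-G(\tau_t)\le-2\mu\,\bigl(\cL(\tau_t)-\cL_*\bigr).
\]
Integrating proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Since $K\ge1$ and $\rho\le2/K$, Lemma~\ref{lem:expansion} gives $1-\rho A_{ii}\ge1-\rho(K-1)/2\ge1/K$. Thus $\tau^+\in\Omega$, and \eqref{eq:h} with $c=1/K$ gives $h(-\rho A_{ii})\le\frac K2\rho^2A_{ii}^2$. Taking $y=-\rho\nu$ in \eqref{eq:expansion},
\[
\cL(\tau^+)-\cL(\tau)\le\Bigl(-\rho+\frac{K\rho^2}{2}\Bigr)\Bigl(\|\nu\|^2+\sum_iA_{ii}^2\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) A step multiplies $C_{ii}$ by $1-\rho A_{ii}$, and $(C_t)_{11}^2=(V_t)_{11}$ stays in $[\lambda_{\min},\lambda_{\max}]$. If $K<1$, then by Lemma~\ref{lem:expansion} every multiplier is at least $1+\rho(1-K)/2>1$. The iterates then stay in $\Omega$ and $(C_t)_{11}\to\infty$, a contradiction. So $K\ge1$, and Lemma~\ref{lem:descent} applies at every step. If $\mu>1$, then every multiplier is positive and at most $1-\rho(\mu-1)/2<1$. Then $(C_t)_{11}\to0$, again a contradiction. So $\mu\le1$, and Lemma~\ref{lem:pl} applies too. Hence
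\[
\Delta_{t+1}\le\Delta_t-\rho\Bigl(1-\frac{\rho K}2\Bigr)G(\tau_t)\le\bigl(1-\mu\rho(2-\rho K)\bigr)\Delta_t .
\]

(b) Take $\lambda_{\max}=\xi_u^2$. Since $\lambda_{\min}\le\xi_u^2$,
\begin{equation}\label{eq:compare}
2\eta\delta\le2\delta\Bigl(\lambda_{\min}\rho-\frac{M\rho^2\lambda_{\min}\xi_u^2}{2}\Bigr)=\mu\rho\,(2-\rho K)\le\frac\mu K\le1 .
\end{equation}
Thus $\eta>0$ forces $\rho<2/K$. Part~(a) then gives $\Delta_{t+1}\le(1-2\eta\delta)\Delta_t$ with $1-2\eta\delta\ge0$, and \eqref{eq:kumar} follows by induction.
\end{proof}

\section{Permissible Step Sizes for SR-VN}\label{app:steps}

The proofs above do not depend on this appendix.

\paragraph{The original step sizes.} \citet[Appendix~C.5]{kumar} prescribe
\[
\rho\le\frac{\max\{\lambda_{\min},\,\sqrt{2/5}\,\xi_l^2\}}{M\xi_u^4}.
\]
The right side is at most $1/(M\xi_u^2)$, so Theorem~\ref{thm:main}(a) applies with $\lambda_{\max}=\xi_u^2$. Inequality \eqref{eq:compare} holds whatever the sign of $\eta$. Hence \eqref{eq:kumar} holds for all of these step sizes.

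\paragraph{Small steps give bounded iterates.} Let Assumptions~\ref{as:init}--\ref{as:smooth} hold, and let $v_1,\dots,v_d$ be the eigenvalues of $V$. Strong convexity of $\bar\ell$ about its minimizer gives
\[
\cL(\tau)\ge\min\bar\ell+\frac12\sum_i(\delta v_i-\log v_i).
\]
Each summand is bounded below and diverges as $v_i\to0$ or $v_i\to\infty$. On the set $\{\cL\le\cL(\tau_0)\}$, the eigenvalues therefore lie in an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ that does not depend on $\rho$. Enlarge it so that $M\lambda_{\max}\ge1$. For $0<\rho\le2/(M\lambda_{\max})$, Lemma~\ref{lem:descent} and induction keep the iterates in this set, so Assumption~\ref{as:bounded} holds.

\end{document}
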